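\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{The Union Bound Gives the Reliability Function Below the Critical Rate for $q$-ary Erasure and Binary-Input Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two classes of memoryless channels are considered: erasure channels with a fixed alphabet size $q\geq 2$, and binary-input output-symmetric channels. It is proved that at every positive rate up to the critical rate, the reliability function equals the best exponent of the union--Bhattacharyya bound over all codes. Hence, two binary-input symmetric channels with the same Bhattacharyya parameter have the same reliability function below the smaller of their critical rates. Combined with a linear programming bound, the identity determines the reliability function on an explicit interval below the critical rate for every erasure channel with erasure probability $0<\pi<1$. Random codes are exponentially optimal on this interval. For fixed $q$ and $\pi\to1$, it covers all but a vanishing fraction of the rates below the critical rate. At the remaining rates, an upper-bound is given, but the value of the reliability function is not determined.
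\end{abstract}

\section{Introduction}
\label{section:Introduction}
The $q$-ary erasure channel is the usual model for packet loss. Fashandi, Oveis Gharan and Khandani~\cite{Fashandi2008} showed that \textit{Maximum Distance Separable} (MDS) codes minimize its error probability. They also showed that random codes have the same error exponent above the critical rate $R_c$, and a smaller one below it. MDS codes of positive rate cease to exist when the block length grows with $q$ fixed. This leaves open how well long codes can perform below $R_c$.

The reliability function $E(R)$ of the channels studied here is classically known at zero rate and for $R\geq R_c$~\cite{Elias1955,Shannon1967,Gallager1968}. In between, the random coding and expurgated exponents are both obtained from the union bound. Exponents of the random ensemble on the erasure channel are treated in~\cite{Chan2026}. A converse in this range faces two separate difficulties. One has to show that every code has many close pairs of codewords. One also has to show that the error events of these pairs do not overlap so heavily that the union bound overestimates the error probability.

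McEliece and Omura~\cite{McElieceOmura1977} avoided the second difficulty by using only the minimum distance. Litsyn~\cite{Litsyn1999} brought in linear programming estimates of the distance distribution. Barg and McGregor~\cite{BargMcGregor2005} then determined $E(R)$ on an interval below $R_c$ for the \textit{Binary Symmetric Channel} (BSC) over a range of crossover probabilities, and Burnashev~\cite{Burnashev2006,Burnashev2015} enlarged the known region. These works, and the bounds in~\cite{Seguin1998,CohenMerhav2004}, control the overlaps by estimates specific to the channel, which match the union bound under additional conditions. In another direction, functional inequalities on product spaces have been used to prove threshold results~\cite{TillichZemor2000} and to bound the weight distribution of a linear code by its equivocation on the erasure channel~\cite{Samorodnitsky2020,Hazla2021,Kougang2026}.

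In this work, the second difficulty is removed for erasure channels and binary-input symmetric channels. First, a non-asymptotic inequality is proved. If the union bound of each codeword is exponentially smaller than $e^{-NE(R_c)}$, then the union bound of the code is exponentially tight. On the erasure channel, it is tight up to a constant factor. The proof applies the tensorization of entropy to a weighted count of the competing codewords. Then, it is deduced that
\[
E(R)=U(R)\qquad\mbox{for all } 0<R\leq R_c,
\]
where $U(R)$ is the optimal exponent of the union bound. The function $U$ depends on the channel only through the alphabet size and the Bhattacharyya parameter. Finally, $U$ is evaluated on an explicit interval by the linear programming method. To the best of our knowledge, the identity is new even for the BSC, and the interval is new for the erasure channel.

Section~\ref{section:Model} describes the channels. Section~\ref{section:Tightness} proves the non-asymptotic inequality. Error exponents are treated in section~\ref{section:Exponents}, and section~\ref{section:Conclusion} contains the conclusion.

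\section{Channel Model}
\label{section:Model}
All logarithms are natural, and $h$ is the binary entropy function. The channel $W$ is memoryless, has $q$ input symbols, and is of one of two kinds.
\begin{enumerate}
\item The \textit{erasure channel} has any $q\geq2$. It erases each symbol with probability $\pi\in(0,1)$. We write $\bar\pi=1-\pi$.
\item A \textit{Binary Memoryless Symmetric} (BMS) channel has input $a\in\{\pm1\}$. The receiver sees a state $\tau\in[0,1]$, drawn independently of $a$ from an arbitrary distribution, and a sign $b\in\{\pm1\}$ with conditional probability
\begin{equation}
\frac{(1+ab\tau)^2}{2(1+\tau^2)}.
\label{equation:BMS}
\end{equation}
This is the standard description of a binary-input output-symmetric channel as a mixture of BSCs~\cite{RichardsonUrbanke2008}. It includes the binary-input Gaussian channel. The channel is a BSC when $\tau$ is constant.
\end{enumerate}
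Sums over outputs include the integration over $\tau$. The Bhattacharyya parameter
\[
Z=\sum_y\sqrt{W(y|a)W(y|a')}
\]
is the same for all $a\neq a'$, and we assume $0<Z<1$. For the erasure channel, $Z=\pi$. Define
\[
D=\frac{1+(q-1)Z}{q},\qquad R_0=-\log D.
\]
For a BMS channel, $D=\E[1/(1+\tau^2)]$. Let $\tilde\E$ denote expectation after the law of $\tau$ is reweighted by $1/(D(1+\tau^2))$, and put
\[
\kappa=\tilde\E\,\tau^2=\frac{1-Z}{1+Z},\qquad
\varphi(t)=\frac12\sum_{b=\pm1}(1+bt)\log(1+bt).
\]
The critical rate~\cite{Gallager1968} is
\begin{equation}
R_c=\frac{\bar\pi}{qD}\log q\quad\mbox{(erasure)},\qquad\qquad R_c=\tilde\E\,\varphi(\tau)\quad\mbox{(BMS)}.
\label{equation:Rc}
\end{equation}
For $R\leq R_c$, the random coding exponent is $R_0-R$. Its value at the critical rate is denoted by
\[
E_c=R_0-R_c.
\]

Two properties of a pair of inputs $a\neq a'$ will be used. Let $r(y)=\sqrt{W(y|a')/W(y|a)}$, and let $\E_a$ denote expectation under $W(\cdot|a)$. Then
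\begin{equation}
\E_a[r\log r]=0,\qquad \E_a[r\log^2 r]\leq 2.
\label{equation:Pair}
\end{equation}
The first follows from the symmetry exchanging $a$ and $a'$. For the second, the summand at $y$ is $\max\{W(y|a),W(y|a')\}\,s\log^2s$ with $s=\min\{r,1/r\}$, and $s\log^2s\leq1$ on $[0,1]$.

\section{Tightness of the Union Bound}
\label{section:Tightness}
A code $\C$ is a list of $M\geq2$ equiprobable words of length $N$. It need not be linear. The notation $\x'\neq\x$ refers to different entries of the list, and $d(\cdot,\cdot)$ is the Hamming distance. Let $P(\C)$ be the average error probability under maximum likelihood decoding.

\textbf{Definition I.} The \textit{union bounds} of a codeword and of the code are
\[
B_{\C}(\x)=\sum_{\x'\neq\x}Z^{d(\x,\x')},\qquad B(\C)=\frac1M\sum_{\x\in\C}B_{\C}(\x).
\]

It is well known that $P(\C)\leq B(\C)$~\cite{Gallager1968}. To reverse this inequality, we use the entropy
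\[
\Ent F=\E[F\log F]-\E F\log\E F
\]
of a nonnegative square-integrable random variable $F$. It satisfies $\Ent(tF)=t\Ent F$ for $t\geq0$, and $\Ent(F+F')\leq\Ent F+\Ent F'$. If $F$ is a function of $N$ independent variables, then
\begin{equation}
\Ent F\leq\sum_{i=1}^N\E\big[\Ent^{(i)}F\big],
\label{equation:Tensor}
\end{equation}
where $\Ent^{(i)}$ acts on the $i$'th variable with the others fixed~\cite[Ch.~4]{BLM2013}.

The following lemma explains where $E_c$ comes from. For a distribution $p$ on the inputs, define, on the support of $W(\cdot|a)$,
\[
g_a(y)=\sum_{a'}p(a')\sqrt{\frac{W(y|a')}{W(y|a)}}.
\]
Note that $g_a\geq p(a)$ and $\E_ag_a\leq1$. Let $\Ent_a$ denote entropy under $W(\cdot|a)$.

\textbf{Lemma I.} For both kinds of channels and every input distribution $p$,
\begin{equation}
\sum_ap(a)\big(\Ent_ag_a-E_c\,\E_ag_a\big)\leq0.
\label{equation:SingleLetter}
\end{equation}

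\textbf{Proof.} \textit{BMS channels.} This case includes the binary erasure channel. Write $p(a)=(1+am)/2$ with $|m|\leq1$. By~\eqref{equation:BMS},
\[
g_a=\frac{1+bm\tau}{1+ab\tau},\qquad \E_ag_a=D(1+am\kappa).
\]
Define $\chi(t)=\frac12\sum_{b=\pm1}bt(1+bt)\log(1+bt)$. Summing over $a$ and $b$ gives
\begin{align*}
\sum_ap(a)\E_ag_a&=D(1+m^2\kappa),\\
\sum_ap(a)\E_a[g_a\log g_a]&=D\,\tilde\E\big[\varphi(m\tau)+\chi(m\tau)-\varphi(\tau)-m^2\chi(\tau)\big],\\
\sum_ap(a)\E_ag_a\log\E_ag_a&=D\big[(1+m^2\kappa)\log D+\varphi(m\kappa)+\chi(m\kappa)/\kappa\big].
\end{align*}
Since $E_c=-\log D-\tilde\E\varphi(\tau)$, the left side of~\eqref{equation:SingleLetter} equals $DL$, where
\[
L=\tilde\E\big[\varphi(m\tau)+\chi(m\tau)-m^2\chi(\tau)+m^2\kappa\varphi(\tau)\big]-\varphi(m\kappa)-\chi(m\kappa)/\kappa.
\]
On $[-1,1]$, we have the expansions
\[
\varphi(t)=\sum_{k\geq1}\varphi_kt^{2k},\quad \chi(t)=t^2-\sum_{k\geq2}\chi_kt^{2k},\quad
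\varphi_k=\frac1{2k(2k-1)},\quad \chi_k=\frac1{(2k-1)(2k-2)},
\]
and $\varphi(1)=\chi(1)=\log2$. Inside the square brackets of $L$, the coefficient of $\tau^{2k}$ is nonnegative for every $k\geq2$, because $m^{2k}\leq m^2$. Therefore,
\begin{align*}
L&\stackrel{(a)}{\leq}\kappa\big[\varphi(m)+\chi(m)-m^2(1-\kappa)\log2\big]-\varphi(m\kappa)-\chi(m\kappa)/\kappa\\
&=m^2\kappa(1-\kappa)\Big(\frac12-\log2\Big)+\kappa\sum_{k\geq2}m^{2k}\Big[\varphi_k(1-\kappa^{2k-1})-\chi_k(1-\kappa^{2k-2})\Big]
\stackrel{(b)}{\leq}0.
\end{align*}
Here, $(a)$ uses $\tilde\E\tau^{2k}\leq\tilde\E\tau^2=\kappa$, and $(b)$ holds because $\log 2>\frac12$ and $(1-\kappa^n)/n$ decreases in $n$.

\textit{Erasure channels with $q\geq3$.} Now $g_a$ equals $1$ on an erasure and $p(a)$ otherwise. Put
\[
\psi(t)=\bar\pi t\log t-(\pi+\bar\pi t)\log(\pi+\bar\pi t),\qquad G(t)=t\big[\psi(t)-E_c(\pi+\bar\pi t)\big].
\]
We have to show that $\sum_aG(p(a))\leq0$. By~\eqref{equation:Rc}, $\psi(1/q)=DE_c$, so $G(1/q)=0$. Since $\sum_a(p(a)-1/q)=0$, it suffices to show that $G$ lies below its tangent at $1/q$ on all of $[0,1]$.

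With $s=t/(\pi+\bar\pi t)$, which increases from $0$ to $1$,
\[
G''(t)=\bar\pi\big[2\log s+1-\bar\pi s-2E_c\big].
\]
This is increasing in $t$. At $t=1/2$ it is negative, because $\log(1+\pi)>\pi/(1+\pi)$. Hence $G$ is concave on an interval $[0,t_0]$ with $t_0\geq1/2$, and convex on $[t_0,1]$. Thus, the tangent only has to be checked at $t=1$. We have
\[
G(1)=-\frac{\psi(1/q)}{D},\qquad G'(1/q)=-\frac{\pi\bar\pi\log q}{qD},
\]
so the required inequality is
\begin{equation}
\psi(1/q)\geq\pi\bar\pi\,\frac{(q-1)\log q}{q^2}.
\label{equation:Endpoint}
\end{equation}
Let $J(t)=t\log t$. In terms of second divided differences,
\[
\psi(t)=\pi\bar\pi(1-t)^2J[t,\pi+\bar\pi t,1]\geq\pi\bar\pi(1-t)^2J[t,1,1]=\pi\bar\pi(1-t+t\log t),
\]
where the inequality follows from $J'''<0$. This reduces~\eqref{equation:Endpoint} to $q(q-1)\geq(2q-1)\log q$. For $q=3$, this reads $6\geq5\log3$, which is true. For $q\geq4$, it follows from $q-1\geq2\log q$.~$\blacksquare$

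\textbf{Proposition I.} Consider an erasure or BMS channel, and let $c=2(1+E_c+\log q)$ and $\eta>0$. Assume that a code $\C$ of length $N$ satisfies
\begin{equation}
B_{\C}(\x)\leq e^{-N(E_c+\eta)}\qquad\mbox{for all }\x\in\C.
\label{equation:Hypothesis}
\end{equation}
Then
\begin{equation}
P(\C)\geq\frac{\eta Z}{2c}\exp\left(-\frac2Z\sqrt{\frac{cN}{\eta}}\right)B(\C).
\label{equation:MainGeneral}
\end{equation}
On the erasure channel, we have the stronger bound
\begin{equation}
P(\C)\geq\frac{\eta\pi}{c}\,B(\C).
\label{equation:MainErasure}
\end{equation}
Moreover, \eqref{equation:MainErasure} remains true if $B_{\C}(\x)$ in~\eqref{equation:Hypothesis} is replaced by the probability that, when $\x$ is sent, another codeword agrees with it on all unerased positions.

\textbf{Proof.} Let $w_{\x}(\y)=\sqrt{W^N(\y|\x)}$. Define
\[
F_{\x}(\y)=\sum_{\x'\neq\x}\frac{w_{\x'}(\y)}{w_{\x}(\y)},\qquad
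\Phi(\y)=\max_{\x}\;w_{\x}(\y)\sum_{\x'\neq\x}w_{\x'}(\y).
\]
We regard $F_{\x}$ as a random variable under $W^N(\cdot|\x)$, so that $\E F_{\x}=B_{\C}(\x)$. The maximum in $\Phi$ is attained at the maximum likelihood decision $\hat\x$. Indeed, if $w\geq w'$ are two of the weights and $S$ is the total weight, then $w(S-w)-w'(S-w')=(w-w')(S-w-w')\geq0$.

\textit{Step 1: A lower-bound on the entropy.} For $r=w_{\x'}/w_{\x}$, independence and~\eqref{equation:Pair} give $\E[r\log r]=0$. Since $F_{\x}$ is a sum of such ratios, $F_{\x}\log F_{\x}\geq\sum r\log r$, and so $\E[F_{\x}\log F_{\x}]\geq0$. Hence
\begin{equation}
\Ent F_{\x}\geq B_{\C}(\x)\log\frac1{B_{\C}(\x)}\geq N(E_c+\eta)B_{\C}(\x).
\label{equation:EntLower}
\end{equation}
Jensen's inequality also gives $\Ent F_{\x}\geq-B_{\C}(\x)\log\mathbb{P}\{F_{\x}>0\}$. On the erasure channel, this yields the outer inequality in~\eqref{equation:EntLower} under the weaker hypothesis.

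\textit{Step 2: The contribution of one position.} Fix a position $i$ and the outputs at all other positions. Put
\[
u_{\x}=\prod_{j\neq i}\sqrt{W(y_j|x_j)},\qquad S=\sum_{\x}u_{\x},\qquad u=\max_{\x}u_{\x},
\]
and discard the codewords with $u_{\x}=0$. We claim that
\begin{equation}
\Delta:=\sum_{\x}u_{\x}^2\big(\Ent^{(i)}F_{\x}-E_c\,\E^{(i)}F_{\x}\big)\leq c\,u(S-u),
\label{equation:Local}
\end{equation}
where $\E^{(i)}$ is expectation over $y_i$ under $W(\cdot|x_i)$.

First, assume $u\leq S/2$. Let $p(a)=\sum_{\x:x_i=a}u_{\x}/S$. For a codeword with $x_i=a$,
\[
F_{\x}=\frac{S}{u_{\x}}\,(g_a-\epsilon),\qquad \epsilon=\frac{u_{\x}}S\leq p(a).
\]
For $0\leq t<p(a)$, the bounds $\E_ag_a\leq1$ and $g_a\geq p(a)$ imply
\[
\frac{d}{dt}\Ent_a(g_a-t)=\log(\E_ag_a-t)-\E_a\log(g_a-t)\leq-\log(p(a)-t).
\]
The last function is increasing, and its average over $[0,p(a)]$ is $1-\log p(a)$. Thus
\[
\Ent_a(g_a-\epsilon)\leq\Ent_ag_a+\epsilon\,(1-\log p(a)).
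\]
It follows that
\begin{align*}
\Delta&\leq S^2\sum_ap(a)\big(\Ent_ag_a-E_c\E_ag_a\big)+\sum_{\x}u_{\x}^2\big(1+E_c-\log p(x_i)\big)\\
&\stackrel{(a)}{\leq}uS\Big(1+E_c-\sum_ap(a)\log p(a)\Big)\stackrel{(b)}{\leq}c\,u(S-u),
\end{align*}
where $(a)$ uses Lemma I and $u_{\x}\leq u$, and $(b)$ uses $S\leq2(S-u)$.

Next, assume $u>S/2$. By~\eqref{equation:Pair}, a single-letter ratio $r$ has entropy $Z\log(1/Z)\leq1/e$, or zero if the two input symbols coincide. Subadditivity of $\Ent$ gives
\[
\Delta\leq\frac1e\sum_{\x}\sum_{\x'\neq\x}u_{\x}u_{\x'}\leq\frac{S^2-u^2}{e}\leq\frac3e\,u(S-u).
\]
Since $c\geq2$, this completes the proof of~\eqref{equation:Local}.

\textit{Step 3: Summation.} In the maximum defining $\Phi$, take a codeword with $u_{\x}=u$ and sum over $y_i$. This shows that $\sum_{y_i}\Phi(\y)\geq Zu(S-u)$. Now sum~\eqref{equation:Local} over the other outputs and over $i$. By~\eqref{equation:EntLower} and~\eqref{equation:Tensor},
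\[
N\eta MB(\C)\leq\sum_{\x}\big(\Ent F_{\x}-NE_cB_{\C}(\x)\big)\leq\frac{cN}{Z}\sum_{\y}\Phi(\y).
\]
Therefore,
\begin{equation}
\frac1M\sum_{\y}\Phi(\y)\geq\frac{\eta Z}{c}B(\C).
\label{equation:Phi}
\end{equation}

\textit{Step 4: Passing to the error probability.} We have
\[
P(\C)=\frac1M\sum_{\y}\sum_{\x\neq\hat\x}w_{\x}(\y)^2.
\]
On the erasure channel, all nonzero weights at a given $\y$ are equal. The left side of~\eqref{equation:Phi} is then exactly $P(\C)$, which proves~\eqref{equation:MainErasure}.

In general, consider two codewords at distance $d$ and the probability measure $w_{\x}w_{\x'}/Z^d$ on the outputs. By~\eqref{equation:Pair}, $\log(w_{\x'}/w_{\x})$ is a sum of $d$ independent variables of mean zero and variance at most $2/Z$. Chebyshev's inequality gives, for every $\lambda>0$,
\begin{equation}
\sum_{\y:\,|\log(w_{\x'}/w_{\x})|>\lambda}w_{\x}w_{\x'}\leq\frac{2N}{Z\lambda^2}\,Z^d.
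\label{equation:Chebyshev}
\end{equation}
Each term $w_{\hat\x}w_{\x}$ of $\Phi$ is either at most $e^\lambda w_{\x}^2$ or is counted in~\eqref{equation:Chebyshev}. Hence
\[
\frac1M\sum_{\y}\Phi(\y)\leq e^\lambda P(\C)+\frac{2N}{Z\lambda^2}B(\C).
\]
Taking $\lambda=\frac2Z\sqrt{cN/\eta}$ and using~\eqref{equation:Phi} proves~\eqref{equation:MainGeneral}.~$\blacksquare$

\textbf{Corollary I.} Let $\C$ be a linear code with $A_d$ words of weight $d$. If its error probability on the erasure channel satisfies $P(\C)\leq\frac12e^{-N(E_c+\eta)}$ for some $\eta>0$, then
\[
\frac{\eta\pi}{c}\sum_{d\geq1}A_d\pi^d\leq P(\C)\leq\sum_{d\geq1}A_d\pi^d.
\]

\textbf{Proof.} By linearity, the probability of an ambiguous output is the same for all codewords. Given such an output, the decoder errs with probability at least $1/2$. Thus, the weaker hypothesis of Proposition I holds.~$\blacksquare$

\textbf{Remark I.} Proposition I and Corollary I hold for every block length, whether it is smaller or larger than $q$.

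\section{Error Exponents Below the Critical Rate}
\label{section:Exponents}

\subsection{Reliability Function and Union Exponent}
From now on, the channel is fixed.

\textbf{Definition II.} For $R>0$, consider all sequences of codes with $N\to\infty$ and $\frac1N\log M\to R$. The \textit{reliability function} $E(R)$ and the \textit{union exponent} $U(R)$ are the suprema, over these sequences, of
\[
\limsup\Big(-\frac1N\log P(\C)\Big)\qquad\mbox{and}\qquad\limsup\Big(-\frac1N\log B(\C)\Big),
\]
respectively.

The function $U$ depends only on $q$ and $Z$. It is the exponent of the minimum energy for the potential $Z^d$, in the terminology of~\cite{CohnZhao2014}. A code with independent uniform codewords has expected union bound $(M-1)D^N$. Therefore,
\begin{equation}
E(R)\geq U(R)\geq R_0-R.
\label{equation:Achievable}
\end{equation}
A random subcode of $\C$ with $M'$ words has expected union bound $\frac{M'-1}{M-1}B(\C)$. Therefore,
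\begin{equation}
U(R)+R\ \mbox{ is nonincreasing in }R.
\label{equation:Monotone}
\end{equation}

\textbf{Proposition II.} For every erasure or BMS channel with $0<Z<1$,
\[
E(R)=U(R)\qquad\mbox{for all }0<R\leq R_c.
\]

\textbf{Proof.} By~\eqref{equation:Achievable}, $E(R)\geq U(R)\geq E_c$. Assume $E(R)>U(R)$. Then there are numbers $E_2>E_1>U(R)$ and a sequence of codes $\C$ of rate tending to $R$ with $P(\C)\leq e^{-NE_2}$. Put $\beta=e^{-NE_1}$. We construct a subcode which contradicts Proposition I.

Let $\C_0$ consist of the codewords whose own error probability is at most $2e^{-NE_2}$. It contains at least half of $\C$. Every subcode of $\C_0$ has error probability at most $2e^{-NE_2}$, since it can use the decoder of $\C$. For a subcode with two words at distance $d$, \eqref{equation:Chebyshev} with $\lambda=2\sqrt{N/Z}$ gives
\[
2e^{-NE_2}\geq\frac12\sum_{\y}\min\{w_{\x}^2,w_{\x'}^2\}\geq\frac14e^{-\lambda}Z^d.
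\]
Thus, for large $N$,
\begin{equation}
Z^{d(\x,\x')}\leq\beta/8\qquad\mbox{for all }\x\neq\x'\mbox{ in }\C_0.
\label{equation:SmallPairs}
\end{equation}

For $0\leq j\leq\lceil\sqrt N\rceil$, let $b_j$ be the minimum of $\max_{\x}B_{\mathcal{D}}(\x)$ over all subcodes $\mathcal{D}\subseteq\C_0$ with at least $2^{-j}|\C_0|$ words. All these numbers lie in $[Z^N,M]$. Hence $b_{j+1}\geq e^{-O(\sqrt N)}b_j$ for some $j$. Let $\C_1$ attain this $b_j$. At least half of its words have union bound at most $2B(\C_1)$, so
\begin{equation}
B(\C_1)\geq b_{j+1}/2\geq e^{-O(\sqrt N)}b_j.
\label{equation:Regular}
\end{equation}
The rate of $\C_1$ tends to $R$, and $E_1>U(R)$. Therefore, $b_j\geq B(\C_1)\geq\beta$ for large $N$.

Sample each word of $\C_1$ independently with probability $\theta=\beta/(8b_j)$. Then delete all words whose union bound within the sample exceeds $\beta$, and call the result $\C_2$. Given that $\x$ and $\x'$ are both sampled, the expected union bound of either is at most $\beta/8+\theta b_j=\beta/4$, by~\eqref{equation:SmallPairs}. By Markov's inequality, both survive with probability at least $1/2$. Consequently,
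\[
\E\sum_{\x\in\C_2}B_{\C_2}(\x)\geq\frac{\theta^2}2|\C_1|B(\C_1),\qquad \E|\C_2|\leq\theta|\C_1|.
\]
By~\eqref{equation:Regular}, some outcome has at least two words and satisfies
\[
B(\C_2)\geq\frac\theta2B(\C_1)\geq\beta e^{-O(\sqrt N)}.
\]
This code satisfies~\eqref{equation:Hypothesis} with $\eta=E_1-E_c>0$. Proposition I gives $P(\C_2)\geq e^{-NE_1-O(\sqrt N)}$, which contradicts $P(\C_2)\leq2e^{-NE_2}$.~$\blacksquare$

Since $U$ depends only on $q$ and $Z$, the next statement follows immediately.

\textbf{Corollary II.} Two BMS channels with the same Bhattacharyya parameter $Z\in(0,1)$ have the same reliability function at all positive rates up to the smaller of their critical rates.

Since $\varphi(\tau)\leq\tau^2\log2$, the binary erasure channel has the largest critical rate for a given $Z$. Thus, on $(0,R_c]$, every BMS channel has the reliability function of the binary erasure channel with $\pi=Z$.

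\subsection{Upper-Bounds on the Union Exponent}
For $0<\delta<1-1/q$, define
\[
H_q(\delta)=h(\delta)+\delta\log(q-1),\quad
\gamma(\delta)=\frac{\big(\sqrt{(q-1)(1-\delta)}-\sqrt\delta\big)^2}{q},\quad
Z_\delta=\frac{\delta}{(q-1)(1-\delta)}.
\]
The function $R_{LP}(\delta)=H_q(\gamma(\delta))$ is the first linear programming bound~\cite{MRRW1977,Aaltonen1990}. It is continuous and strictly decreasing.

The next lemma is of the same type as the estimates in~\cite{Litsyn1999,AshikhminBarg1999}, and its method is not new. A proof is included for completeness, using the spectral form of the method~\cite{BargNogin2006}.

\textbf{Lemma II.} Fix $q$ and $0<\delta<1-1/q$. There are $M_N=e^{NR_{LP}(\delta)+o(N)}$ and $\epsilon_N\to0$ such that, for large $N$, every list of $M$ words of length $N$ satisfies
\[
\sum_{\substack{\x\neq\x'\\ d(\x,\x')\leq(\delta+\epsilon_N)N}}Z_\delta^{d(\x,\x')}\geq M(M-M_N)\big(q(1-\delta)\big)^{-N}e^{-\epsilon_NN},
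\]
where the sum is over ordered pairs.

\textbf{Proof.} Define the Krawtchouk polynomials by
\[
\sum_jK_j(d)\zeta^j=(1+(q-1)\zeta)^{N-d}(1-\zeta)^d.
\]
With $v_j=\binom Nj(q-1)^j$, the functions $Q_j=K_j/\sqrt{v_j}$ are orthonormal for the weights $v_d/q^N$. They satisfy
\[
K_1Q_j=a_jQ_{j+1}+(q-2)jQ_j+a_{j-1}Q_{j-1},\qquad a_j=\sqrt{(q-1)(j+1)(N-j)}.
\]
Call $f$ \textit{positive definite} if $f=\sum f_jQ_j$ with all $f_j\geq0$. Products of such functions are positive definite, and Delsarte's inequality states that $\sum_{\x,\x'}f(d(\x,\x'))\geq M^2f_0$ for each of them~\cite{Delsarte1973}.

Write $\gamma=\gamma(\delta)$, and let $I$ be the set of integers in $[\gamma N,\gamma N+\sqrt N]$. Restrict the tridiagonal matrix of multiplication by $K_1$ to $I$. Let $\mu$ be its largest eigenvalue and $(e_j)$ a corresponding nonnegative unit eigenvector. The row sums and the constant test vector show that
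\[
\mu=N\big[(q-2)\gamma+2\sqrt{(q-1)\gamma(1-\gamma)}\big]+o(N)=N(q-1-q\delta)+o(N).
\]
Put $\Lambda=\sum_{j\in I}e_jQ_j$. The function $(K_1-\mu)\Lambda$ is a nonnegative combination of the two $Q_j$ adjacent to $I$. Hence $f=(K_1-\mu+1)\Lambda^2$ is positive definite, and $f_0=1$. Since $K_1(d)=(q-1)N-qd$, we have $f(d)\leq0$ unless $d\leq\delta N+o(N)$. Also,
\begin{equation}
f(d)\leq qN\sum_{j\in I}Q_j(d)^2.
\label{equation:fBound}
\end{equation}
In particular, $f(0)\leq M_N:=qN\sum_{j\in I}v_j$. Delsarte's inequality now gives
\begin{equation}
\sum_{\x\neq\x'}f(d(\x,\x'))\geq M(M-M_N).
\label{equation:Delsarte}
\end{equation}

It remains to bound $Q_j(d)^2$. Let $z=\sqrt{\gamma/((q-1)(1-\gamma))}<1$. Then
\[
q\delta=(q-1)(1-\gamma)(1-z)^2,\qquad q(1-\delta)=(1-\gamma)(1+(q-1)z)^2.
\]
On the circle $|\zeta|=z$, the logarithm of the modulus of the generating function is concave in $t=\cos(\arg\zeta)$. Its derivative at $t=1$ is
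\[
\frac{(N-d)(q-1)z}{(1+(q-1)z)^2}-\frac{dz}{(1-z)^2}.
\]
This vanishes at $d=\delta N$, so it is at least $-o(N)$ for $d\leq\delta N+o(N)$. For these $d$, Cauchy's estimate gives
\[
K_j(d)^2\leq z^{-2j}(1+(q-1)z)^{2N}Z_\delta^d\,e^{o(N)}.
\]
For $j\in I$, we have $v_jz^{2j}=(1-\gamma)^{-N}e^{o(N)}$. Thus $Q_j(d)^2\leq(q(1-\delta))^NZ_\delta^de^{o(N)}$, uniformly in these $j$ and $d$. Substitution in~\eqref{equation:fBound} and~\eqref{equation:Delsarte} proves the lemma.~$\blacksquare$

Let $\delta_0=\frac{(q-1)Z}{1+(q-1)Z}$, so that $Z_{\delta_0}=Z$. Define
\begin{equation}
R_1=\inf_{\delta_0\leq\delta<1-1/q}\left[\Big(1-\frac{\delta_0}\delta\Big)\log q+\frac{\delta_0}\delta R_{LP}(\delta)\right]\leq R_{LP}(\delta_0).
\label{equation:R1}
\end{equation}
This is the linear programming bound at $\delta_0$ combined with shortening, as in~\cite{Aaltonen1990,Laihonen1998}.

\textbf{Proposition III.} For $q\geq2$ and $0<Z<1$, we have $U(R)=R_0-R$ for all $R>R_1$. Moreover, if $R=R_{LP}(\delta)$ with $\delta_0\leq\delta<1-1/q$, then
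\begin{equation}
U(R)\leq\delta\log\frac1Z+\log q-H_q(\delta)-R.
\label{equation:LowRate}
\end{equation}

\textbf{Proof.} First, let $\delta\geq\delta_0$ and $R>R_{LP}(\delta)$. Since $Z\leq Z_\delta$, every pair counted in Lemma II satisfies $Z^d\geq Z_\delta^d(Z/Z_\delta)^{(\delta+\epsilon_N)N}$. Hence
\[
U(R)\leq\log\big(q(1-\delta)\big)+\delta\log(Z_\delta/Z)-R,
\]
which is the right side of~\eqref{equation:LowRate}. The case $R=R_{LP}(\delta)$ follows by approaching $\delta$ from above. For $\delta=\delta_0$, the bound equals $R_0-R$.

Now let $R>R_1$, and choose $\delta>\delta_0$ for which the bracket in~\eqref{equation:R1} is less than $R$. This is possible by continuity. Put $\alpha=Z/Z_\delta$ and $n=\lfloor N\delta_0/\delta\rfloor$. Summing over sets $T$ of positions, we can write
\[
Z^{d(\x,\x')}=\sum_T\alpha^{|T|}(1-\alpha)^{N-|T|}\,\mathbf{1}\{\x=\x'\mbox{ outside }T\}\,Z_\delta^{d(\x,\x')}.
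\]
Keep only the sets with $|T|=n$. For each of them, partition the code into $q^{N-n}$ bins according to the symbols outside $T$, and apply Lemma II at length $n$ to each bin. The bin sizes $m$ satisfy
\[
\sum m(m-M_n)\geq M\big(Mq^{n-N}-M_n\big)\geq\tfrac12M^2q^{n-N}
\]
for large $N$, by convexity and the choice of $\delta$. Therefore,
\[
B(\C)\geq M\binom Nn\left(\frac{\alpha}{q(1-\delta)}\right)^n\left(\frac{1-\alpha}q\right)^{N-n}e^{-o(N)}\stackrel{(a)}{=}MD^Ne^{-o(N)},
\]
where $(a)$ holds because the two fractions equal $D\delta_0/\delta$ and $D(1-\delta_0/\delta)$. Thus $U(R)\leq R_0-R$, and~\eqref{equation:Achievable} gives equality.~$\blacksquare$

\subsection{Exponential Optimality of Random Coding Below the Critical Rate}

\textbf{Corollary III.} For every erasure channel with $q\geq2$ and $0<\pi<1$, we have $R_1<R_c$ and
\[
E(R)=-\log\Big(\pi+\frac{1-\pi}q\Big)-R\qquad\mbox{for }R_1<R\leq R_c.
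\]
For fixed $q$, the ratio $R_1/R_c$ tends to zero as $\pi\to1$.

\textbf{Proof.} The formula follows from Propositions II and III. By~\eqref{equation:Rc},
\[
R_c=\Big(1-\frac{\delta_0}{1-1/q}\Big)\log q.
\]
Take $\delta=1-1/q-\epsilon$ in~\eqref{equation:R1}. The first term is smaller than $R_c$ by an amount of order $\epsilon$. The second is $O(\epsilon^2\log(1/\epsilon))$, because $\gamma(\delta)=O(\epsilon^2)$. Hence $R_1<R_c$. As $\pi\to1$, we have $1-1/q-\delta_0=O(\bar\pi)$. Thus $R_1\leq R_{LP}(\delta_0)=O(\bar\pi^2\log(1/\bar\pi))$, whereas $R_c$ is of order $\bar\pi$.~$\blacksquare$

For example, let $q=2$ and $\pi=1/2$, with rates in bits. The capacity is $1/2$ and the critical rate is $1/3$. Since $R_{LP}(\delta_0)<0.188$, the reliability function is now known at all rates from $0.188$ to the capacity. When $q$ is a prime power, linear random codes also attain the exponent in Corollary III~\cite{Fashandi2008}.

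\textbf{Corollary IV.} For every BMS channel with $0<Z<1$,
\[
E(R)=R_0-R\qquad\mbox{for }\min\{R_1,\varphi(\sqrt\kappa)\}<R\leq R_c.
\]
This interval is nonempty whenever the channel is not a BSC.

\textbf{Proof.} The BSC with parameter $Z$ has $\tau=\sqrt\kappa$ and critical rate $\varphi(\sqrt\kappa)$. At this rate, its reliability function equals $R_0-R$ by the sphere packing bound~\cite{Shannon1967}. By~\eqref{equation:Achievable} and~\eqref{equation:Monotone}, $U(R)=R_0-R$ for all $R\geq\varphi(\sqrt\kappa)$. Propositions II and III now give the formula. Finally, $\varphi(\tau)$ is strictly convex in $\tau^2$, so $R_c>\varphi(\sqrt\kappa)$ unless $\tau$ is constant.~$\blacksquare$

For the BSC itself, no enlargement of the intervals in~\cite{BargMcGregor2005,Burnashev2015} is claimed. However, Corollary II transfers every bound on its reliability function below its critical rate to all BMS channels with the same $Z$.

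\textbf{Remark II.} By Proposition II, \eqref{equation:LowRate} is an upper-bound on $E(R)$ whenever $R=R_{LP}(\delta)\leq R_c$ and $\delta\geq\delta_0$. It lies below the minimum distance bound $\delta\log(1/Z)$ by the gap between $R_{LP}(\delta)$ and the Gilbert--Varshamov rate $\log q-H_q(\delta)$.

\textbf{Remark III.} The range of Proposition II cannot be extended on the erasure channel. Between $R_c$ and the capacity, $E(R)$ is the sphere packing exponent, which is strictly larger than $R_0-R=U(R)$.

\textbf{Remark IV.} By~\eqref{equation:Monotone}, the rates in $(0,R_c]$ at which random coding is exponentially optimal form an interval ending at $R_c$. This interval does not always reach the rate $R_x=\log q-H_q(\delta_0)$ at which expurgation begins to help. The reason is that algebraic geometry codes can beat random coding, as observed in~\cite{Katsman1992}.

To see this here, let $q$ be the square of a prime power and $\pi=1/(q+1)$. Then $R_c=\frac12\log q$, and $R_c-R_x\to\log2$ as $q\to\infty$. Fix $s>0$ and take $R=R_c-s$. There are codes of this rate with relative distance $\delta=1-R/\log q-1/(\sqrt q-1)$~\cite{TVZ1982}. They fail only if at least $\delta N$ symbols are erased, so
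\[
E(R)-(R_0-R)\geq\delta\log\frac1\pi-h(\delta)-(R_0-R)=\log2-h(\delta)-O\Big(\frac{\log q}{\sqrt q}\Big).
\]
The right side is positive for large $q$, since $\log2-h(\delta)\geq2(\delta-\frac12)^2$ and $\delta-\frac12\sim s/\log q$.

\section{Conclusion}
\label{section:Conclusion}
For memoryless $q$-ary erasure channels and binary-input symmetric channels, the reliability function below the critical rate was shown to equal the optimal exponent of the union bound. In this range, the channel therefore enters only through its alphabet size and Bhattacharyya parameter. For every erasure channel, random codes are exponentially optimal on the nonempty interval $(R_1,R_c]$, so the advantage of MDS codes at these rates does not carry over to long codes over a fixed alphabet. At lower rates, the value of the reliability function remains open. It is now equivalent to minimizing $\sum_{\x\neq\x'}Z^{d(\x,\x')}$ over codes of a given rate.

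\end{document}
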